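# THE PRICE OF REPLAY: A LABEL–GENERATION LAW FOR AUDITING TEST-TIME SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Old labels can evaluate a new selection rule only if we learn how much the rule favors each labeled response. When the generator is available only through sampling, this takes further generations. We determine how many, for a bank with one labeled response on each of $L$ prompts and an expected budget of $G$ unlabeled generations. For voting among the $m$ highest-scored of $N$ candidates, the minimax mean-squared error over generators with unrestricted scores and answers is
$$\Theta\Big(1\wedge\Big[\frac NL+\frac{N(m+\ln N)}{G}\Big]\Big).$$
Self-consistency therefore needs order $N^2/\varepsilon^2$ generations for precision $\varepsilon$, however many labels exist. It follows that the rate of full-pool replay cannot be improved for general selectors. Best-of-$N$ needs exponentially fewer generations per label than full-pool replay uses. As $N$ and $L/N$ grow, $(1+o(1))\ln N$ generations per label are necessary and sufficient to recover its known-density risk $N/(8L)$. For an arbitrary selector on a finite response space and any convex class of prompt populations, we also give an optimal-stopping profile that determines the minimax error within universal constants.

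## 1 INTRODUCTION

A bank of labeled model responses is attractive because it can be used again after the selection rule changes. *The Price of Test-Time Selection* (Anonymous, 2027) quantifies this reuse. If selection multiplies the base response law by a known density $w$, an audit profile $\omega_L(w)^2$ gives the minimax error from $L$ base labels, up to constants. Among $N$-candidate selectors, best-of-$N$ has the largest profile, of order $1\wedge N/L$.

The density is seldom known. The weight of a response depends on what else the generator might have said to the same prompt. That paper's remedy is *shadow replay*: generate $N-1$ *companions* for a labeled response, the *anchor*, and see whether the anchor wins. Root-mean-squared error $\varepsilon$ then takes order $N/\varepsilon^2$ labels and $N^2/\varepsilon^2$ generations. This is $N$ times the generation cost of running the selector afresh and labeling its outputs.

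Our question is: *how much of this generation cost can any audit avoid?*

The answer depends on what the selector looks for. We study *top-$m$ voting*, which shortlists $m$ candidates by verifier score and returns one with the most common shortlisted answer. Table 1 gives its worst-case costs.

**Table 1: The same label cost can come with very different generation costs.** Entries are the necessary and sufficient orders for small root-MSE $\varepsilon$, with one label per prompt and unrestricted generators (Theorem 5.1).

| Selector | Labels | Generations | Shadow replay uses |
|---|---|---|---|
| Best-of-$N$ ($m=1$) | $N/\varepsilon^2$ | $N\ln N/\varepsilon^2$ | $N^2/\varepsilon^2$ |
| Top-$m$ voting | $N/\varepsilon^2$ | $N(m+\ln N)/\varepsilon^2$ | $N^2/\varepsilon^2$ |
| Self-consistency ($m=N$) | $N/\varepsilon^2$ | $N^2/\varepsilon^2$ | $N^2/\varepsilon^2$ |

The two extremes differ in how soon an unimportant anchor can be recognized. Under ranking, a typical anchor is beaten almost immediately. Under voting, the winning answer may have base probability $1/N$, and it resembles every other answer until a repeat appears. The audit profile measures only concentration, so it cannot see this difference.

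Our lower bounds allow the audit to know the selector, read the numerical scores, and move adaptively between prompts. For $m=o(\ln N)$ we also obtain the leading constant (Theorem 5.2). The lower bounds share one principle, which compares the information in a stopped sequence of companions with its expected length. On finite response spaces, this comparison characterizes the risk of every selector (Theorem 4.2).

## 2 RELATED WORK

The closest results are the shadow replay bound of Anonymous (2027, Theorem L.1) and the best-of-$N$ estimator of Schweisthal et al. (2026). The latter draws a fixed number $M\ge N-1$ of companions per logged prompt. With a consistent reward model, it becomes asymptotically efficient as $M\to\infty$. Corollary 5.3 shows that all designs with predetermined companion counts have quadratic cost, while sequential stopping removes a factor of order $N/\ln N$ for best-of-$N$.

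Fitas (2026) proves a candidate–label minimax law with known score percentiles. Sarkar & Baichoo (2026) compare known and unknown percentiles for a single question. In those experiments the auditor requests new labels. Here the labels are already fixed, and each belongs to a different prompt with its own unknown response law.

Several of our tools are established. Theorem 4.2 extends the duality between two-point bounds and linear estimators (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019) to observations that can be prolonged at a cost. Lee & Valiant (2021) reduce adaptive sampling of many coins to single-coin problems, as we do for prompts. Stopping a Monte Carlo comparison after a few losses, at logarithmic expected cost, goes back to Besag & Clifford (1991). Reweighting after random termination is the standard Russian roulette device (see Rhee & Glynn, 2015). The score construction in Lemma D.2 follows Gravin et al. (2023).

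## 3 AUDITS WITH SAMPLE ACCESS

A prompt has an unobserved *type* $(P,\eta)$. Here $P$ is its response law and $\eta(z)\in[0,1]$ is the probability that response $z$ is correct. A *population* $\Pi$ is a distribution over types. We take $P$ and $\Pi$ to be finitely supported.

A selector is a known, possibly randomized, permutation-equivariant rule that returns one of $N\ge2$ independent draws from $P$ without seeing labels. Its accuracy $A(\Pi)$ is affine in $\Pi$.

The bank has $L\ge1$ prompts with independent types drawn from $\Pi$. Each prompt supplies a *stream*
$$(Z_0,Y),\ Z_1,\ Z_2,\dots$$
Given the type, the $Z_j$ are independent draws from $P$ and $Y\sim\mathrm{Bernoulli}(\eta(Z_0))$.

An audit sees all $L$ anchors $(Z_0,Y)$. It may then repeatedly choose a prompt and read its next companion, using everything seen so far and its own randomness. For a class $\mathcal C$ of populations and $G>0$, define
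$$R_{\mathcal C}(L,G)=\inf_{\text{audits}}\ \sup_{\Pi\in\mathcal C}\ \mathbb E_\Pi\big(\widehat A-A(\Pi)\big)^2. \tag{1}$$
The infimum is over audits that read at most $G$ companions in expectation under every $\Pi\in\mathcal C$.

The results of Section 5 also hold with a hard cap on generations, and in the model of Anonymous (2027) with a nonatomic prompt law and unknown response laws. Appendix F gives both reductions.

## 4 A PROFILE FOR LABELS AND GENERATIONS

Fix populations $\Pi_+$ and $\Pi_-$, and write $\mathbb E_0$ for expectation under their midpoint $\Pi_0$. Let $p_\pm$ be their probabilities of the transcript $(Z_0,Y,Z_1,\dots,Z_n)$, and set
$$M_n=\frac{p_+-p_-}{p_++p_-}\in[-1,1]. \tag{2}$$
Under $\Pi_0$ this is a mean-zero martingale. It records the evidence that one prompt has supplied for $\Pi_+$ over $\Pi_-$.

**Definition 4.1 (Replay profile).** Let $\Omega_{\mathcal C}(L,G)$ be the supremum of $A(\Pi_+)-A(\Pi_-)$ over pairs in $\mathcal C$ such that
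$$\mathbb E_0M_\tau^2\le\frac1L+\frac{\mathbb E_0\tau}{G}\qquad\text{for every stopping time }\tau\le\lceil G\rceil. \tag{3}$$

Thus a pair counts as hidden if no stopping rule extracts more than $1/L$ of information per label plus $1/G$ per generation.

**Theorem 4.2 (Label–generation law).** *For every selector on a finite response space and every nonempty convex class $\mathcal C$,*
$$\tfrac1{210}\,\Omega_{\mathcal C}(L,G)^2\ \le\ R_{\mathcal C}(L,G)\ \le\ \tfrac54\,\Omega_{\mathcal C}(L,G)^2. \tag{4}$$
*The upper bound is achieved by applying one randomized stopping rule independently to each prompt and summing a statistic of the stopped transcripts.*

Coordination between prompts therefore gains at most a constant factor. The proof is in Appendices A and B.

The profile reduces exactly to that of Anonymous (2027) when $\mathcal C$ fixes $P$ and leaves $\eta$ free. Companions are then uninformative, and with $\bar\eta=(\eta_++\eta_-)/2$,
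$$\mathbb E_0M_0^2=\int\frac{(\eta_+-\eta_-)^2}{4\bar\eta(1-\bar\eta)}\,dP .$$
For a given difference $\eta_+-\eta_-$, this is smallest at $\bar\eta=1/2$. Hence
$$\Omega_{\mathcal C}=\sup\Big\{\int wh\,dP:\ 0\le h\le1,\ \|h\|_2^2\le 1/L\Big\}=\omega_L(w).$$

## 5 THE COST OF RANKING AND VOTING

Now each response has a score and an answer. Candidates are ranked by score, with ties broken by independent uniform variables. *Top-$m$ voting* keeps the $m$ highest-ranked candidates. It returns the highest-ranked one whose answer has the largest count among those kept. This family includes best-of-$N$, verifier-filtered voting (Cobbe et al., 2021), and self-consistency (Wang et al., 2023).

Let $R_{N,m}(L,G)$ be the risk (1) over all populations whose scores and answers are nonnegative integers.

**Theorem 5.1 (Finite-sample cost).** *For all $N\ge2$, $1\le m\le N$, $L\ge1$, and $G>0$,*
$$R_{N,m}(L,G)=\Theta\Big(1\wedge\Big[\frac NL+\frac{N(m+\ln N)}G\Big]\Big), \tag{5}$$
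*with universal constants.*

The term $Nm/G$ comes from a hidden repeated answer (Appendix C). In that instance, a high-scoring anchor carries the hidden answer with probability of order $1/m$. Each companion exposes the answer with probability only $1/N$.

The term $N\ln N/G$ comes from rank (Appendix D). An anchor beats its first $n$ companions with probability $1/(n+1)$. An efficient audit must follow unbeaten anchors until $n$ is of order $N$, so it pays a harmonic sum. When this second cost dominates, it can be determined exactly.

**Theorem 5.2 (Sharp threshold).** *Suppose $N\to\infty$, $m=o(\ln N)$, and $\min\{L,G/\ln N\}/N\to\infty$. Then*
$$R_{N,m}(L,G)=(1+o(1))\,\frac N8\max\Big\{\frac1L,\frac{\ln N}G\Big\}. \tag{6}$$

With the exact continuous-score best-of-$N$ density, centered importance weighting has worst-case risk $N^2/[4L(2N-1)]\sim N/(8L)$. A budget of $c\ln N$ companions per label multiplies this risk by $\max\{1,1/c\}$. Below the threshold, more labels give no first-order benefit. Above it, more generations give none.

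**Corollary 5.3 (When full-pool replay is optimal).** *Every $N$-candidate selector can be audited with risk $O(1\wedge[N/L+N^2/G])$. This order cannot be improved in either of the following cases:*

1. *The selector is self-consistency and the audit is arbitrary.*
2. *The selector is top-$m$ voting, for any $m$, and the audit fixes each prompt's number of companions before seeing the data.*

### 5.1 Attaining the bounds by screened replay

Stopping once $m$ companions have outranked the anchor costs order $m\ln(eN/m)$ per label, which can exceed the rate in (5). We instead terminate unpromising anchors at random and reweight the survivors.

Fix an integer $B\ge2$, and put $t=\lfloor(N-1)/B\rfloor$ and $\rho=B^2m/N$. Let $J_n$ count how many of the first $n$ companions outrank the anchor, and define
$$D_n=\max_{0\le j\le n}\,(J_j\ln B-\rho j).$$
For each anchor:

1. Draw $\Xi\sim\mathrm{Exp}(1)$. Generate up to $t$ companions, stopping with weight $\widetilde W=0$ as soon as $D_n>\Xi$.
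2. If the anchor survives, complete the pool $B$ times, each time with $N-1-t$ fresh companions. Run the selector independently on each pool, and let $W_b$ indicate that the anchor wins pool $b$.
3. Set $\widetilde W=Ne^{D_t}B^{-1}\sum_bW_b$.

**Proposition 5.4 (Screened replay).** *Suppose a selector always returns one of the $m$ highest-ranked candidates. Then $\mathbb E[\widetilde W(Y-\frac12)]=A-\frac12$, and*
$$\mathbb E\widetilde W^2\le\frac{N^2}{2N-1}+\frac{2N}{B-1}. \tag{7}$$
*With $H_N=\sum_{j\le N}1/j$, the expected number of companions per anchor is at most*
$$\kappa_B=\Big(1+\frac1{\ln B}\Big)H_N+4B^3m. \tag{8}$$

The proof, in Appendix E, does not use finite support. The rule that chooses within the shortlist is arbitrary, so it may be a black-box judge.

## 6 DISCUSSION

Label coverage and generation cost order selectors differently. Best-of-$N$ maximizes the known-density profile, yet self-consistency can need order $N/\ln N$ times as many generations to audit.

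The lower bounds also bear on how banks should be built. If $L\ge N$ labels are arranged in complete pools, every $N$-candidate selector can be evaluated with risk at most $1/(4\lfloor L/N\rfloor)$ and no further generations. The costs in Table 1 arise from spreading labels over distinct prompts, as in deployment logs.

These are worst-case results. The voting instance uses order $N^2$ possible answers, and the ranking instance uses a very large range of scores. Few prompts, few answers, or structured scores can lower the cost. Theorem 4.2 covers convex restrictions on populations over a finite response space, but we do not claim that its profile is efficiently computable.

## REFERENCES

Anonymous. The price of test-time selection: An accuracy–evaluation frontier. Submitted to ICLR, 2027.

J. Besag and P. Clifford. Sequential Monte Carlo p-values. *Biometrika*, 1991.

K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.

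D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

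S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

J. Schweisthal, Y. Wang, A. Deviyani, S. Feuerriegel, and D. Frauen. Efficient Best-of-N policy evaluation for inference-time alignment. arXiv:2610.09250, 2026.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## A FROM ONE STREAM TO AN ADAPTIVE AUDIT

**Lemma A.1.** *Let $\mathcal C$ be convex, let $\Pi_\pm\in\mathcal C$, and put $\Delta=A(\Pi_+)-A(\Pi_-)$. Suppose $\alpha,\beta\ge0$ satisfy*
$$\mathbb E_0M_\tau^2\le\alpha+\beta\,\mathbb E_0\tau \tag{9}$$
*for every bounded stopping time. Then, for $0<b<1$,*
$$R_{\mathcal C}(L,G)\ge\frac{\Delta^2/4}{(\alpha L+\beta G)/(1-b)^2+\pi^2/b^2}. \tag{10}$$
*For audits with predetermined companion counts, (9) is needed only for constant $\tau$.*

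*Proof.* We may assume that estimates lie in $[0,1]$. Aborting an audit after $T$ generations increases its risk by at most $G/T$. It therefore suffices to treat audits with a bounded number of generations.

For $|\theta|\le b$, let $\Pi_\theta=\Pi_0+\theta(\Pi_+-\Pi_-)/2$. Let $\tau_i$ be the number of companions read from stream $i$. Relative to $\theta=0$, the audit's record, including its random seed, has likelihood ratio $\prod_i(1+\theta M^{(i)}_{\tau_i})$. Its score is
$$\sum_i V^{(i)}_{\tau_i},\qquad V_n=\frac{M_n}{1+\theta M_n}.$$

Under $\Pi_\theta$, each $V^{(i)}$ is a mean-zero martingale. For $i\ne j$, the product of the current values of $V^{(i)}$ and $V^{(j)}$ is a martingale along the audit, because each generation changes at most one factor. Its initial mean is zero by independence. The Fisher information is therefore $\sum_i\mathbb E_\theta(V^{(i)}_{\tau_i})^2$.

Condition on the seed and on all streams except $i$. Then $\tau_i$ is a bounded stopping time of stream $i$, and it is constant if counts are predetermined. Since $1+\theta M_n\ge1-b$,
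$$\mathbb E_\theta V_{\tau_i}^2=\mathbb E_0\frac{M_{\tau_i}^2}{1+\theta M_{\tau_i}}\le\frac{\alpha+\beta\,\mathbb E_0\tau_i}{1-b}\le\frac{\alpha+\beta\,\mathbb E_\theta\tau_i}{(1-b)^2}.$$
Averaging over the conditioning and summing over $i$ bounds the information by $I=(\alpha L+\beta G)/(1-b)^2$.

Apply the van Trees inequality (Gill & Levit, 1995) with prior density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. It states that, when the Fisher information is at most $I$, every estimator of an affine target with slope $s$ has Bayes risk at least $s^2/(I+\pi^2/b^2)$. Here $s=\Delta/2$. ∎

## B PROOF OF THE LABEL–GENERATION LAW

Write $\Omega=\Omega_{\mathcal C}(L,G)$ and $T=\lceil G\rceil$.

**Lower bound.** If a pair satisfies (3), every bounded stopping time satisfies
$$\mathbb E_0M_\tau^2\le\mathbb E_0M_{\tau\wedge T}^2+\mathbb P_0(\tau>T)\le\frac1L+\frac{2\,\mathbb E_0\tau}{G}.$$
Lemma A.1 with $b=1/2$ gives $R_{\mathcal C}\ge\Delta^2/(48+16\pi^2)\ge\Delta^2/210$. Now take the supremum over pairs.

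**Upper bound.** There are finitely many stopping times $\tau\le T$. Define
$$\Psi(\Pi_+,\Pi_-)=L\max_{\tau\le T}\{\mathbb E_0M_\tau^2-\mathbb E_0\tau/G\}.$$
Pointwise maximization over functions $g$ of the stopped transcript gives
$$\mathbb E_0M_\tau^2=\max_{|g|\le1}\{\mathbb E_+g-\mathbb E_-g-\mathbb E_0g^2\}, \tag{11}$$
with maximizer $g=M_\tau$. Hence $\Psi$ is jointly convex. It is nonnegative and vanishes when $\Pi_+=\Pi_-$. Condition (3) says exactly that $\Psi\le1$.

If $\Psi>1$, mix the pair with $(\Pi_0,\Pi_0)$, giving the original pair weight $1/\Psi$. The mixture satisfies (3), so $\Delta/\Psi\le\Omega$. Thus every pair in $\mathcal C$ obeys
$$\Delta\le\Omega(1+\Psi). \tag{12}$$

Consider a rule that picks $\tau$ with probability $\lambda_\tau$ and reports $g=g_\tau$, where $|g_\tau|\le1$. Give it the payoff
$$\Omega\Big\{1+L(\mathbb E_+g-\mathbb E_-g)-L\,\mathbb E_0g^2-\frac LG\,\mathbb E_0\tau\Big\}-\Delta. \tag{13}$$
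In the variables $(\lambda_\tau,u_\tau=\lambda_\tau g_\tau)$, these rules form a compact convex set. The payoff is continuous and concave there, because $u^2/\lambda$ is convex and is continuous on $|u|\le\lambda$. It is affine in the pair, which enters through finitely many affine coordinates.

Sion's minimax theorem therefore exchanges the maximum over rules with the infimum over pairs. By (11) and (12), a single rule makes (13) nonnegative for all pairs.

If $\Omega=0$, then $A$ is constant on $\mathcal C$ by (12), and the risk is zero. Otherwise, taking $\Pi_+=\Pi_-=\Pi$ in (13) gives
$$L\,\mathbb E_\Pi g^2\le1,\qquad L\,\mathbb E_\Pi\tau\le G .$$
Running the rule on all $L$ prompts thus meets the budget.

Dropping the two nonpositive terms in (13) shows that $A(\Pi)-\Omega L\,\mathbb E_\Pi g$ stays in an interval of length $\Omega$. Let $c$ be its midpoint. The estimator $c+\Omega\sum_{i\le L}g_i$ has bias at most $\Omega/2$ and variance at most $\Omega^2$. This proves Theorem 4.2. ∎

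## C A HARD INSTANCE FOR VOTING

Both hard instances have the following form. We draw a response law $P$ and a function $h$ with $|h|\le1$, and assign correctness $(1\pm h)/2$ under $\Pi_\pm$. Under $\Pi_0$, the sign $y=2Y-1$ is uniform and independent of the responses. Moreover,
$$M_n=y\,\mathbb E[h(Z_0)\mid Z_0,\dots,Z_n],\qquad\Delta=\mathbb E\,h(\text{selected response}). \tag{14}$$

**Proposition C.1.** *For $75\le m\le N$, there is a pair with $\Delta\ge1/20$ that satisfies (9) with $\alpha=0$ and $\beta=3/(Nm)$.*

*Proof.* Put $K=1000N^2$ and $p=m/(2N)$. Each prompt has a hidden answer $a^*$, uniform on $[K]$. A response is drawn as follows:

- with probability $1/N$, it is *planted* and has score 1 and answer $a^*$;
- with probability $p-1/N$, it has score 1 and a uniform answer in $[K]$;
- with probability $1-p$, it has score 0 and a uniform answer in $[K]$.

Let $\nu=\mathbb P(\text{answer}=a^*\mid\text{score}=1)$, so that $\nu\le 2/m+1/K\le3/m$. Define
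$$h=\mathbf 1\{\text{score}=1\}\big(\mathbf 1\{\text{answer}=a^*\}-\nu\big).$$
By symmetry of the answers, $\mathbb E[h(Z_0)\mid Z_0]=0$ and $\mathbb E[h(Z_0)^2\mid Z_0]\le\nu$.

*Information.* Reveal which companions are planted, and let $\sigma$ be the index of the first. Before $\sigma$, the companions are independent of $(a^*,Z_0)$. At $\sigma$, the hidden answer becomes known. The conditional mean of $h(Z_0)$ in this larger filtration is therefore $h(Z_0)\mathbf 1\{\sigma\le n\}$. Jensen's inequality gives
$$\mathbb E_0M_\tau^2\le\mathbb E[h(Z_0)^2;\ \sigma\le\tau]=\frac1N\sum_{n\ge1}\mathbb E[h(Z_0)^2;\ \tau\ge n,\ \sigma\ge n]\le\frac\nu N\,\mathbb E_0\tau .$$
The last step holds because $\{\tau\ge n,\sigma\ge n\}$ is independent of $a^*$ given $Z_0$.

*Separation.* A pool has exactly two planted draws with probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$. Given this event, the number of other score-1 draws has mean
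$$\frac{(N-2)(m/2-1)}{N-1}\le\frac{m-2}2 .$$
By Markov's inequality, there are at most $m-2$ of them with probability at least $1/2$.

Independently, the unplanted answers differ from each other and from $a^*$ with probability at least $1-N^2/(2K)$. On the intersection of these events, both planted draws are shortlisted and their answer wins the vote. The intersection has probability at least $(1-1/2000)/(4e)>0.09$. Hence $\Delta\ge0.09-\nu\ge0.05$. ∎

## D A HARD INSTANCE FOR RANKING

We first bound the information in comparisons with the anchor. We then construct scores whose numerical values add arbitrarily little.

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. Put
$$f(u)=u^{N-1}-\frac1N,\qquad C_j=\mathbf 1\{U_j>U_0\},\qquad F_n=\mathbb E[f(U_0)\mid C_1,\dots,C_n].$$

**Lemma D.1.** *Every bounded stopping time of $(C_j)$ satisfies $\mathbb EF_\tau^2\le\alpha+\beta\,\mathbb E\tau$ for each of*
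$$(\alpha,\beta)=\Big(\frac1{2N-1},\,0\Big),\qquad(\alpha,\beta)=\Big(0,\,\frac1{(2N-1)\ln(1+N/6)}\Big). \tag{15}$$
*For constant $\tau$, the inequality also holds with $(\alpha,\beta)=(0,3/N^2)$.*

*Proof.* Jensen's inequality gives $\mathbb EF_\tau^2\le\mathbb EU_0^{2N-2}=1/(2N-1)$, which is the first pair.

Let $s$ be the value of $\tau$ on the path $C_1=C_2=\dots=0$. If $s=0$, then $\tau\equiv0$ and $F_\tau=0$. Suppose $s\ge1$. The first $n$ comparisons all vanish with probability $1/(n+1)$, so
$$\mathbb E\tau\ge\sum_{n<s}\frac1{n+1}\ge\ln(1+s). \tag{16}$$

On $\{C_1=\dots=C_s=0\}$ we have $F_\tau+1/N=(s+1)/(s+N)$. This event is determined at time $\tau$, so Jensen's inequality applies on its complement. Since $\mathbb EF_\tau=0$,
$$\mathbb EF_\tau^2\le\mathbb E\Big(F_\tau+\frac1N\Big)^2\le\frac{s+1}{(s+N)^2}+\int_0^1u^{2N-2}(1-u^s)\,du\le\frac{3s}{N^2}. \tag{17}$$
This proves the claim for constant $\tau$.

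If $s\ge N/6$, the second pair follows from the first pair and (16). If $s<N/6$, concavity of the logarithm gives
$$\frac{3s}{N^2}=\frac1{2N}\cdot\frac{s}{N/6}\le\frac{\ln(1+s)}{(2N-1)\ln(1+N/6)},$$
and (16)–(17) finish the proof. ∎

The next construction is known (Gravin et al., 2023). We include a proof for completeness.

**Lemma D.2.** *For every $K$ and $\delta>0$, there is a finitely supported random sequence of positive integers $S_1<\dots<S_K$ with the following property. For any two index sets of equal size, the laws of the corresponding subsequences are within total variation $\delta$.*

*Proof.* It suffices to make the laws obtained by deleting one entry arbitrarily close to each other. Indeed, two index sets of equal size are connected by at most $K^2$ replacements of an index $i$ by $i+1$, or the reverse. For one such replacement, the two subsequences are the same projection of the sequences with entry $i+1$ and entry $i$ deleted.

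We use induction on $K$. The case $K=1$ is trivial. Take a sequence $a_1<\dots<a_K$ from the induction hypothesis and a large integer $Q$. Given this sequence, draw independent gaps $d_i$ uniform on $[Q^{a_i}]$. Draw $S_1$ independently and uniformly on $[Q']$, where $Q'$ is at least $Q$ times the largest possible gap. Set $S_{i+1}=S_i+d_i$ for $i\le K$.

Describe a sequence by its first entry and its gaps.

- Deleting $S_{K+1}$ removes the gap $d_K$.
- Deleting $S_1$ removes $d_1$ and shifts the first entry by $d_1$. The shift changes the law by at most $1/Q$.
- Deleting an interior entry $S_{i+1}$ replaces $(d_i,d_{i+1})$ by their sum. Replacing this sum by $d_{i+1}$ changes the law by at most $1/Q$, since $a_{i+1}\ge a_i+1$.

Up to error $1/Q$, each deletion is therefore obtained by applying one fixed Markov kernel to a one-entry deletion of $(a_i)$. Those laws are arbitrarily close by induction. ∎

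Put
$$\Delta_N=\frac N{2N-1}-\frac1N .$$
Then $\Delta_N\ge1/6$ for $N\ge2$, and $\Delta_N\to1/2$.

**Proposition D.3.** *Fix $N$, $m$, $\gamma>0$, and either pair $(\alpha,\beta)$ in (15). There are populations with $\Delta\ge\Delta_N-\gamma$ that satisfy (9) with $(\alpha+\gamma,\beta+\gamma)$. For constant $\tau$, the same holds with $(\alpha,\beta)=(0,3/N^2)$.*

*Proof.* Fix an integer $T\ge1/\gamma$. We will take $K>T$ large and $\delta$ small. Draw $S$ from Lemma D.2. Let $P$ be uniform on $K$ responses, where response $i$ has score and answer $S_i$ and has $h=f(i/K)$. Realize $Z_j$ as response $I_j=\lceil KU_j\rceil$.

*Separation.* With probability at least $1-N^2/K$, all answers in a pool differ. Top-$m$ voting then returns the highest score. As $K\to\infty$, it follows that $\Delta\to\int_0^1Nu^{N-1}f(u)\,du=\Delta_N$.

*Information.* Let $X_n=F_n^2-\alpha-\beta n$ for $0\le n\le T$. By Lemma D.1, the Snell envelope of $X$ starts at a nonpositive value. Its Doob decomposition supplies a martingale $\Gamma$ of the comparison filtration with
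$$\Gamma_0=0,\qquad X_n\le\Gamma_n\quad(0\le n\le T).$$
This martingale is bounded and does not depend on $K$ or $\delta$.

Let $\tau\le T$ be a stopping time of the full stream. By (14) and $\mathbb E\Gamma_T=0$,
$$\mathbb E_0[M_\tau^2-\alpha-\beta\tau]=\sum_{n=0}^T\mathbb E\Big[\mathbf 1\{\tau=n\}\big(2yM_nf(I_0/K)-M_n^2-\alpha-\beta n-\Gamma_T\big)\Big]. \tag{18}$$

Make two replacements in the $n$th summand. First replace $f(I_0/K)$ by $f(U_0)$; these differ by at most $N/K$. Then replace $Z_0,\dots,Z_n$ by an independent copy of $(S_1,\dots,S_{n+1})$, arranged in the order of $U_0,\dots,U_n$. Evaluate $M_n$ and $\mathbf 1\{\tau=n\}$ on this new transcript.

By Lemma D.2, the second replacement changes the joint law with $(y,U_0,\dots,U_T)$ by at most $\delta+(T+1)^2/K$. The integrands are bounded independently of $K$, $\delta$, and $\tau$. The total change in (18) is thus at most $\gamma$ for large $K$ and small $\delta$.

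The new transcript determines $C_1,\dots,C_n$. Given these comparisons, the orderings above and below the anchor are uniform. They are independent of $U_0$ and of later comparisons. Conditioning on the new transcript therefore turns $f(U_0)$ into $F_n$ and $\Gamma_T$ into $\Gamma_n$. Since $2yM_nF_n-M_n^2\le F_n^2$, each modified summand is at most
$$\mathbb E[\mathbf 1\{\tau=n\}(X_n-\Gamma_n)]\le0 .$$
Hence (18) is at most $\gamma$.

For a general bounded $\tau$, use $\mathbb E_0M_\tau^2\le\mathbb E_0M_{\tau\wedge T}^2+\mathbb E_0\tau/T$.

For constant $\tau=n\le T$, the same replacements without $\Gamma$ give $\mathbb E_0M_n^2\le\mathbb EF_n^2+\gamma\le3n/N^2+\gamma$. For constant $n>T$, we have $M_n^2\le1\le\gamma n$. ∎

## E ANALYSIS OF SCREENED REPLAY

Treat tie-breakers as part of the candidates. Imagine that all $B$ pools are generated whether or not the anchor survives, and put $\overline W=B^{-1}\sum_bW_b$. Given the pools, the survival probability is $e^{-D_t}$.

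**Mean.** Exchangeability gives $\mathbb EW_b=1/N$ and $N\,\mathbb E[W_bY]=A$. The factor $e^{D_t}$ cancels the survival probability, so $\mathbb E[\widetilde W(Y-\frac12)]=A-\frac12$.

**Second moment.** Since $D_t\ge0$ and $\overline W^2\le\overline W$,
$$\mathbb E\widetilde W^2=N^2\,\mathbb E[e^{D_t}\overline W^2]\le N^2\,\mathbb E\overline W^2+N\,\mathbb E[e^{D_t}-1\mid W_1=1]. \tag{19}$$

For the first term, condition on the prompt and the $t$ shared companions. The other $k=N-t$ members of a pool, including the anchor, are i.i.d. Let $\phi(z)$ be the probability that a specified one of them wins when its value is $z$. Let $\phi^\uparrow$ be the quantile function of $\phi(Z_0)$. At most one of the $k$ members wins, so symmetry and Cauchy–Schwarz give
$$\mathbb E\phi^2=\mathbb E[W_1\phi(Z_0)]\le\frac1k\,\mathbb E\Big[\max_{k\text{ members}}\phi\Big]=\int_0^1u^{k-1}\phi^\uparrow(u)\,du\le\sqrt{\frac{\mathbb E\phi^2}{2k-1}}.$$
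Hence $\mathbb EW_1W_2=\mathbb E\phi^2\le1/(2k-1)$. Our choice of $t$ gives $2k-1\ge(2N-1)(1-1/B)$, so
$$N^2\,\mathbb E\overline W^2\le\frac NB+\Big(1-\frac1B\Big)\frac{N^2}{2k-1}\le\frac NB+\frac{N^2}{2N-1}. \tag{20}$$

For the second term, condition on $W_1=1$ and on the number $j\le m-1$ of companions in pool 1 that outrank the anchor. By equivariance, their positions $T_1<\dots<T_j$ form a uniform subset of $[N-1]$. For $x\ge0$, a union bound gives
$$\mathbb P(T_i\le x)\le\binom ji\Big(\frac x{N-1}\Big)^i\le\frac{(mx/N)^i}{i!}.$$
Consequently,
$$\mathbb Ee^{-\rho T_i}=\int_0^\infty\rho e^{-\rho x}\,\mathbb P(T_i\le x)\,dx\le\Big(\frac m{N\rho}\Big)^i=B^{-2i}.$$
The maximum defining $D_t$ occurs at zero or at some $T_i$, so $e^{D_t}-1\le\sum_iB^ie^{-\rho T_i}$. Its conditional mean is at most $\sum_{i\ge1}B^{-i}=1/(B-1)$. Together with (19) and (20), this proves (7).

**Cost.** Unconditionally, $J_n$ is uniform on $\{0,\dots,n\}$. Comparing a decreasing sum with its integral,
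$$\mathbb P(D_n\le\Xi)\le\frac1{n+1}\sum_{j\ge0}\min\{1,e^{\rho n}B^{-j}\}\le\frac{1+1/\ln B}{n+1}+\frac\rho{\ln B}.$$
Sum this over $n<t$ to count the screening draws. Add $BN$ times its value at $n=t$ to count the completions. Using $t\le N/B\le t+1$, the expected cost is at most
$$\Big(1+\frac1{\ln B}\Big)(H_N+B^2)+\frac{(B+B^3)m}{\ln B}\le\kappa_B .$$
This proves Proposition 5.4. ∎

## F PROOFS OF THE COST THEOREMS

Apply screened replay to $n=\min\{L,\lfloor G/\kappa_B\rfloor\}$ anchors and report
$$\frac12+\frac1n\sum_{i\le n}\widetilde W_i\Big(Y_i-\frac12\Big).$$
Its risk is at most $\mathbb E\widetilde W^2/(4n)$. If $n=0$ or this bound exceeds $1/4$, report $1/2$ instead.

**Theorem 5.1.** Taking $B=2$ gives $\mathbb E\widetilde W^2\le3N$ and $\kappa_2=O(m+\ln N)$. This proves the upper bound.

For the lower bound, use Lemma A.1 with $b=1/2$. Proposition D.3, with $\gamma\downarrow0$, gives constant multiples of $1\wedge N/L$ and $1\wedge N\ln N/G$. Proposition C.1 gives a constant multiple of $1\wedge Nm/G$ when $m\ge75$. For smaller $m$, that term is absorbed by the logarithmic one. The largest of these bounds has the order in (5). ∎

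**Theorem 5.2.** Write $n_*=\min\{L,G/\ln N\}$. Let $B\to\infty$ slowly enough that $B^3m=o(\ln N)$. Then $\kappa_B\sim\ln N$ and $\mathbb E\widetilde W^2\le(1+o(1))N/2$. The risk is therefore at most $(1+o(1))N/(8n_*)$.

Conversely, choose the better pair in (15), so that $\alpha L+\beta G\sim n_*/(2N)$. For each $N$, let $\gamma\downarrow0$ in Proposition D.3 and take $b=(N/n_*)^{1/4}$ in (10). Since $\Delta_N\to1/2$ and $n_*/N\to\infty$, the risk is at least $(1-o(1))N/(8n_*)$. ∎

**Corollary 5.3.** Shadow replay with one pool uses the weight $N\mathbf 1\{\text{anchor wins}\}$. This weight is unbiased, has second moment $N$, and costs $N-1$ companions, which gives the upper bound. The first case is Theorem 5.1 with $m=N$. For the second case, the constant-$\tau$ parts of Lemma A.1 and Proposition D.3 give a constant multiple of $1\wedge N^2/G$. Theorem 5.1 supplies the term $N/L$. ∎

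**Hard caps.** The lower bounds apply to hard caps unchanged. For the upper bounds, plan for an expected cost of $(1-\zeta)G$, and report $1/2$ if the cost would exceed $G$. Each anchor costs at most $BN$, so Chebyshev's inequality bounds the probability of this event by $BN/(\zeta^2G)$. With $\zeta=1/B$, the added risk is $O(N/G)$ in Theorem 5.1 and $o(N\ln N/G)$ in Theorem 5.2.

**Visible prompts.** Suppose prompts are observed draws from a nonatomic law on a standard Borel space, and the type is an unknown function of the prompt. Screened replay applies unchanged.

For the lower bounds, an audit for that model yields one for Section 3 by drawing the prompt names itself. To compare risks, partition the prompt space into $2^d$ cells of equal mass, nested as $d$ grows. Assign the cells independent types from $\Pi$. Whenever the $L$ prompts occupy distinct cells, their streams have exactly the law in Section 3. These events increase to one of probability one, and the average accuracy over cells converges to $A(\Pi)$ in $L^2$. The audit's risk and expected-budget guarantees therefore pass to the population model.
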